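# Distributed Newton Can Compress and Trim up to an Exact Threshold, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed Newton method COMRADE of Ghosh, Maity and Mazumdar, the center learns about the loss only through Newton directions that have been compressed and filtered by norm. Both operations cause a relative Euclidean error. We determine how much of this error is compatible with efficient global convergence. For strongly convex losses with condition number $\kappa$ and Lipschitz Hessian, the critical angle between the true and the received direction is

$$\theta_\kappa=\arccos\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.$$

Below this angle, the damped iteration converges linearly at a dimension-free rate. Above it, every randomized algorithm needs $e^{\Omega(d)}$ rounds in dimension $d$ to reduce its distance to the minimizer by one percent, even though all other parameters are constants. This gives the exact critical compression factor and Byzantine fraction for COMRADE's messages, whatever update rule the center uses. For generalized linear models with polynomial condition number, any constant relative error makes the problem PPAD-hard.

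## 1 Introduction

A distributed learning system seldom delivers the vector that its workers computed. Messages are compressed to save bandwidth, and they are filtered because some workers may be Byzantine. For gradients, a bounded relative error is harmless. If it is below one, gradient descent with a small step still converges linearly on every smooth strongly convex loss [7].

Ghosh, Maity and Mazumdar [1] apply both operations to Newton directions. In their algorithm, COMRADE, each worker sends its local Newton direction through a $\rho$-approximate compressor. A fraction $\alpha$ of the workers is Byzantine. The center discards the longest $\beta$ fraction of the messages and averages the others.

The linear-quadratic bound in [1] gives contraction near the minimizer, and it requires $\kappa(1-\rho)$ and $\kappa\alpha^2$ to be small. One may hope that damping, momentum or a more elaborate update rule gives global convergence without these requirements. We show that no update rule does so efficiently, and we find the exact constants.

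**Our Contributions:** Suppose that the center receives the Newton direction up to an angle $\theta$ and a bounded change of length.

- If $\theta<\theta_\kappa$, then $O(\log(1/\varepsilon))$ damped steps reach accuracy $\varepsilon$, in every dimension (Theorem 1). This range includes errors that turn the Newton step into an ascent step.
- If $\theta>\theta_\kappa$, then every algorithm needs $e^{\Omega(d)}$ rounds (Theorem 2). The exponent has the optimal order.
- For COMRADE's messages, the transition occurs at
$$\arcsin\sqrt{1-\rho}+\arcsin\frac{\alpha}{1-\alpha-\beta}=\theta_\kappa$$
(Theorem 3). For COMRADE with any step sizes and momentum, an explicit top-$k$ compressor already exhibits the same threshold (Theorem 4).
- For the generalized linear losses of [1], with $d$ data points and coherence one, every fixed $\theta>0$ makes the problem PPAD-hard (Theorem 5).

The threshold has a short explanation. Let $H$ be the Hessian and $p$ the Newton direction. The gradients of $f$ and of $\frac12\|\nabla f\|^2$ are $Hp$ and $H^2p$. The combination of these two functions whose gradient is best aligned with $p$ is given by the second Chebyshev polynomial, and it is a Lyapunov function whenever $\theta<\theta_\kappa$.

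The main work is the converse. Above $\theta_\kappa$, the received direction can be orthogonal to both gradients. We show that it can then imitate an arbitrary smooth field of unit vectors. This lets us place a hard fixed point problem inside a strongly convex function.

**Related Work:** *Inexact second order methods:* Classical analyses measure the error in the Newton residual [3] or in the local Hessian norm [4]. The analysis of GIANT [2], on which [1] builds, also uses the Hessian norm. Local convergence under rounding errors is studied in [5]. Chen et al. [6] prove tight polynomial bounds for inexact Hessians, with an oracle that also returns exact values and gradients. For Euclidean errors in the direction itself, the Kantorovich inequality guarantees descent when $\sin\theta<2\sqrt\kappa/(\kappa+1)$. Theorem 1 extends this range for every $\kappa>1$. We know of no earlier lower bound against all algorithms for such errors.

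*Compression and robustness:* Examples in [8, 9] show that particular compressed gradient methods fail without error feedback. Later Newton-type methods communicate compressed curvature information [10, 11] or evaluations of candidate points [12]. These richer protocols lie outside our lower bounds.

*Techniques:* Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis [13]; see [14, 15] for randomized and Euclidean versions. We give our own construction because we need dimension-free bounds on three derivatives. Revealing random directions one at a time follows [16, 17]. Our Lyapunov function is a forward-backward envelope [18]. Theorem 5 reduces from Pure-Circuit [19].

**Organization:** Section 2 defines the model. Sections 3 and 4 treat the two sides of the threshold. Section 5 applies them to COMRADE, and Section 6 treats generalized linear models. The proofs are in the appendices.

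**Notation:** We write $\|\cdot\|$ for the Euclidean norm and for the operator norms it induces on matrices and multilinear maps. The $k$-th derivative is $D^k$, and $\angle(u,v)$ is the angle between two vectors.

## 2 Problem Formulation

Fix $\kappa>1$. Let $\mathcal F_d(\kappa,L)$ be the set of twice differentiable $f:\mathbb R^d\to\mathbb R$ with

$$I\preceq\nabla^2f(w)\preceq\kappa I,\qquad \|\nabla^2f(w)-\nabla^2f(w')\|\le L\|w-w'\|,\qquad \|w^*\|\le1,$$

where $w^*$ is the minimizer. Rescaling reduces any strong convexity constant and initial radius to this case. The Newton direction is $p(w)=\nabla^2f(w)^{-1}\nabla f(w)$. We write $\Delta_t=w_t-w^*$.

**Definition 1.** Let $0\le\theta<\pi/2$ and $\Lambda\ge1$. A vector $q$ is *$(\theta,\Lambda)$-valid* at $w$ if, with $p=p(w)$,

$$\langle q,p\rangle\ge\cos\theta\,\|q\|\|p\|,\qquad \Lambda^{-1}\|p\|\le\|q\|\le\Lambda\|p\|.$$

A *$(\theta,\Lambda)$-oracle* returns a valid vector at each query point.

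An algorithm knows $d,\kappa,L,\theta,\Lambda$. It chooses each query as an arbitrary measurable function of the earlier answers and its random coins. Its output counts as its last query. As in [1], it sees neither function values nor gradients.

The angle $\theta_\kappa$ is continuous and decreasing in $\kappa$, and

$$\cos\theta_\kappa=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1},\qquad \sin\theta_\kappa=\frac{4\sqrt\kappa\,(\kappa+1)}{\kappa^2+6\kappa+1}.$$

## 3 Damped Newton Can Tolerate Every Angle Below $\theta_\kappa$

**Theorem 1.** *Let $\theta<\theta_\kappa$ and $f\in\mathcal F_d(\kappa,L)$. Put $\zeta=\sin(\theta_\kappa-\theta)$, $M=\kappa+L\sqrt\kappa$ and $\gamma=\zeta/(2M\Lambda)$. Let $w_0=0$ and $w_{t+1}=w_t-\gamma q_t$, where $q_t$ is any $(\theta,\Lambda)$-valid vector at $w_t$. Then*

$$\|\Delta_t\|^2\le\kappa(\kappa+1)\Big(1-\frac{\zeta^2}{4M\Lambda^2\kappa^2}\Big)^t\|\Delta_0\|^2 .$$

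**Remark 1.** For large $\kappa$ we have $\theta_\kappa\sim4/\sqrt\kappa$, which is twice the largest angle that preserves descent. The loss need not decrease at every step.

## 4 No Algorithm Can Tolerate an Angle Above $\theta_\kappa$

**Theorem 2.** *Let $\kappa>1$, $\theta_\kappa<\theta<\pi/2$ and $\Lambda>1$. There are positive constants $L,c,d_0$, depending only on $\kappa,\theta,\Lambda$, with the following property. For every $d\ge d_0$ and every randomized algorithm, there are $f\in\mathcal F_d(\kappa,L)$ with $\|w^*\|=1$ and a deterministic, memoryless $(\theta,\Lambda)$-oracle such that*

$$\Pr\big[\,\|\Delta_t\|\ge0.99\ \text{ for all }t\le e^{cd}\,\big]\ge1-e^{-cd}.$$

*Moreover, $f$ can be chosen so that $p$ is injective on $\mathbb Q^d$.*

**Remark 2.** The exponent has the right order. Every valid answer satisfies $(\Lambda\kappa)^{-1}\|w-w^*\|\le\|q\|\le\Lambda\kappa\|w-w^*\|$. Given a ball of radius $r$ containing $w^*$, query an $r/(2\Lambda^2\kappa^2)$-net of it. The point with the shortest answer lies within $r/2$ of $w^*$. Thus $(1+4\Lambda^2\kappa^2)^d$ queries halve the radius.

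**Remark 3.** Theorem 2 concerns global convergence and is consistent with the local bounds of [1]. Since $\|p(w_t)-\Delta_t\|\le\frac L2\|\Delta_t\|^2$, every fixed $\theta<\pi/2$ is harmless once $L\|\Delta_t\|$ is small enough. The theorem shows that a sufficiently large *constant* value of $L\|\Delta_0\|$ already forces exponentially many rounds.

## 5 COMRADE Can Compress and Trim up to an Exact Limit

Following [1], a map $\mathcal Q$ is a *$\rho$-approximate compressor* if $\|\mathcal Q(x)-x\|^2\le(1-\rho)\|x\|^2$ for all $x$. To isolate compression and trimming, we remove the sampling error: every honest worker sends $\mathcal Q(p(w_t))$, for one deterministic $\mathcal Q$.

Among the $m$ workers, $\alpha m$ know $f$ and send arbitrary vectors. The center drops the $\beta m$ longest messages and averages the rest to obtain $\hat p_t$. An *update rule* chooses the next broadcast point in $\mathbb Q^d$ from all previous averages and its coins.

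Assume $0<\rho\le1$, $0\le\alpha\le\beta$ and $2\alpha+\beta<1$. Define

$$\Theta=\arcsin\sqrt{1-\rho}+\arcsin\frac{\alpha}{1-\alpha-\beta}.$$

**Theorem 3.**

*(a) If $\Theta<\theta_\kappa$, then for every $L$ there is a constant step size with which COMRADE converges linearly on $\mathcal F_d(\kappa,L)$. The rate is independent of $d$, $m$, the compressor and the attack.*

*(b) If $\Theta>\theta_\kappa$, there are $L,c>0$ such that the following holds for all large $d$. For every randomized update rule there are $f\in\mathcal F_d(\kappa,L)$, a fixed $\rho$-approximate compressor and an attack under which, with probability at least $1-e^{-cd}$, we have $\|\Delta_t\|\ge0.99$ for all $t\le e^{cd}$.*

Taking one source of error at a time gives the following critical values.

| Setting | Critical value | As $\kappa\to\infty$ |
|---|---|---|
| $\alpha=0$ | $\rho^*=\dfrac{(\kappa-1)^4}{(\kappa^2+6\kappa+1)^2}$ | $1-\rho^*\sim16/\kappa$ |
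| $\rho=1$ | $\alpha^*=(1-\beta)\dfrac{4\sqrt\kappa\,(\kappa+1)}{(\sqrt\kappa+1)^4}$ | $\alpha^*\sim4(1-\beta)/\sqrt\kappa$ |

At $\kappa=10^4$, for example, losing $0.2\%$ of the squared norm is already too much.

**Remark 4.** The authors of [1] conjecture that a more intricate robust algorithm can weaken the condition $\alpha\lesssim1/\sqrt\kappa$. Theorem 3 shows that, for global convergence, such an algorithm must use more than the norm-trimmed averages. It does not restrict other aggregation rules when $\alpha>0$. When $\alpha=0$, all messages are equal, so the lower bound holds for every center.

The compressor in Theorem 3(b) depends on $f$. For a broad class of update rules, an explicit compressor suffices. Let $\mathcal T_\rho$ be top-$k$ sparsification, where $k$ is the smallest number of coordinates that carry a $\rho$ fraction of the squared norm. This is a $\rho$-approximate compressor.

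Call a rule *zero-respecting* if each query is supported on coordinates in which some earlier answer was nonzero. COMRADE started at $0$ is zero-respecting, with any adaptive step sizes, momentum or coordinatewise scaling.

**Theorem 4.** *Let $\alpha=0$ and $0<\rho<\rho^*$. There are $L,c>0$ such that the following holds for all large $d$. For every randomized zero-respecting rule that receives $\mathcal T_\rho(p(w_t))$, there is $f\in\mathcal F_d(\kappa,L)$ such that, with probability at least $1-e^{-c\sqrt d}$, we have $\|\Delta_t\|\ge1$ for all $t\le e^{c\sqrt d}$.*

## 6 Generalized Linear Models Can Be Hard Too

The functions above are general strongly convex functions. We now restrict to the model of [1], with zero ridge parameter:

$$f(w)=\frac1d\sum_{j=1}^d\ell_j(\langle a_j,w\rangle),\qquad \ell_j\text{ convex},\quad a_1,\dots,a_d\text{ linearly independent}.\tag{1}$$

Here algorithms write rational queries and read the answers to any requested number of digits.

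**Theorem 5.** *Fix $0<\theta<\pi/2$ and $\Lambda>1$. Suppose that a randomized algorithm runs in time polynomial in $d$ and, with probability at least $2/3$, finds $w$ with $\|w-w^*\|\le\|w^*\|/2$, for every $f\in\mathcal F_d(d,d)$ of the form (1) and every $(\theta,\Lambda)$-oracle. Then every problem in PPAD has a randomized polynomial-time algorithm.*

**Remark 5.** With exact directions, Theorem 1 solves this problem in polynomially many rounds.

**Remark 6.** These instances fit the sampling model of [1]. The design matrix is square and invertible, so its coherence is one, and positive reweighting of the terms in (1) does not change $p$. If each worker draws at least $d\ln(md/\delta)$ uniform samples, then with probability at least $1-\delta$ every worker sees every data point. Every local Newton direction then equals $p$ exactly. By Lemma 5 below, any constant $\alpha>0$ lets the Byzantine workers turn the trimmed average into a fixed multiple of the answer of a hard oracle.

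## 7 Conclusion and Future Work

Euclidean error in a Newton direction has a sharp threshold, at which the number of rounds jumps from dimension-free to exponential in the dimension. Beyond it, a protocol needs something that the oracle does not supply, such as error feedback, unbiased compression or loss values.

We have not settled the case $\theta=\theta_\kappa$, and our constant $L$ is large. It also remains open whether the same threshold holds for generalized linear models with constant $\kappa$.

## Appendix A: Analysis of Section 3

**Proof of Theorem 1.** Write $g=\nabla f(w)$, $H=\nabla^2f(w)$ and $f^*=f(w^*)$. Define

$$V(w)=f(w)-f^*-\frac{\|g\|^2}{2(\kappa+1)}.$$

The standard bounds $2(f-f^*)\le\|g\|^2\le2\kappa(f-f^*)$ give

$$\frac{f-f^*}{\kappa+1}\le V\le f-f^*\le\frac{\kappa^2}{2}\|p\|^2.\tag{2}$$

*Alignment.* We have $\nabla V=Pp$, where $P=H-H^2/(\kappa+1)$. The spectrum of $P$ lies in $[\frac{\kappa}{\kappa+1},\frac{\kappa+1}4]$. If $\bar\lambda$ is the midpoint of this interval, its half-length is $\bar\lambda\cos\theta_\kappa$. Hence $\|\nabla V-\bar\lambda p\|\le\cos\theta_\kappa\|\bar\lambda p\|$, and so $\angle(\nabla V,p)\le\pi/2-\theta_\kappa$. Also $\|\nabla V\|\ge\|p\|/2$. By the triangle inequality for angles, every valid $q$ satisfies

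$$\langle\nabla V,q\rangle\ge\frac\zeta2\|p\|\|q\|.$$

*Smoothness.* Suppose that $V(w)\le V(0)$. Since $V(0)\le\kappa/2$, (2) gives $\|g\|^2\le\kappa^2(\kappa+1)$. For any $w'$, with gradient $g'$ and Hessian $H'$,

$$\nabla V(w')-\nabla V(w)=\Big(I-\frac{H'}{\kappa+1}\Big)(g'-g)-\frac{(H'-H)g}{\kappa+1}.$$

The right side has norm at most $M\|w'-w\|$.

*One step.* Using $\|q\|\le\Lambda\|p\|$ and the choice of $\gamma$,

$$V(w-\gamma q)\le V(w)-\frac{\gamma\zeta}2\|p\|\|q\|+\frac{M\gamma^2}2\|q\|^2\le V(w)-\frac{\gamma\zeta}4\|p\|\|q\|.$$

By $\|q\|\ge\|p\|/\Lambda$ and (2), this is at most $\big(1-\frac{\zeta^2}{4M\Lambda^2\kappa^2}\big)V(w)$. The theorem follows by induction, because $V(w_t)\ge\|\Delta_t\|^2/(2\kappa+2)$ and $V(w_0)\le\kappa\|\Delta_0\|^2/2$. ∎

## Appendix B: Analysis of Section 4

We first build a vector field that has unit length at every point an algorithm can find. We then realize it as one component of a Newton direction, and hide the other component in a random subspace.

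### B.1 A field whose zeros are hard to find

**Lemma 1.** *Let $u_1,\dots,u_N\in\mathbb R^n$ be unit vectors with $N\ge3$ and $|\langle u_i,u_j\rangle|\le1/300$ for $i\ne j$. There is a smooth map $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

*(a) $\|F\|\le1$ everywhere, and $F(x)=x/\|x\|$ for $\|x\|\ge5$. For $k=1,2,3$, we have $(1+\|x\|)\|D^kF(x)\|\le C$, where $C$ is an absolute constant.*

*(b) Let $1\le t\le N$, and suppose that $\langle u_j,x\rangle\le\|x\|/10$ for all $j\ge t$. Then $\|F(x)\|=1$ and $F(x)=F_t(x;u_1,\dots,u_t)$, where the continuous map $F_t$ is fixed in advance.*

*Proof.* Fix a smooth $\sigma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-0.01]$ and to $1$ on $[0,\infty)$. Fix a smooth $\nu_0:\mathbb R\to[-0.1,0.1]$ equal to $-0.1$ on $(-\infty,0.75]$ and to $0.1$ on $[0.85,\infty)$.

Put $y_0=0.7$, $y_j=\langle u_j,x\rangle$ for $j\ge1$, and $y^*=\max_{0\le j\le N}y_j$. Define a probability vector on $\{0,\dots,N\}$ and a scalar by

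$$\pi_j\propto\prod_{i\ne j}\sigma(y_j-y_i),\qquad \nu=\nu_0\Big(\sum_j\pi_jy_j\Big).$$

The product equals one at a maximizing index, so the normalizing sum is at least one. Moreover,

$$\pi_j>0\ \Longrightarrow\ y_j>y^*-0.01\ge0.69.\tag{3}$$

With $u_0=u_{N+1}=0$, let

$$G(x)=\pi_0u_1+\sum_{j=1}^N\pi_j\big[(1-\nu)u_{j-1}+u_j+(1+\nu)u_{j+1}\big].$$

Then $\|G\|\le3$. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Fix a smooth positive function $\omega$ on $[0,\infty)$ with $\omega(r)\ge r$, and with equality for $r\ge10^{-4}$. Set

$$v(x)=x-\phi(\|x\|)G(x),\qquad F=v/\sqrt{\omega(\|v\|^2)}.$$

*Locality.* An index $i$ with $y_i<0.69$ has zero weight because of its factor $\sigma(y_i-y_0)$. It also contributes the factor $1$ to the product of every index $j$ with $y_j\ge0.69$. Such indices can therefore be deleted from the definition of $\pi$ without changing it.

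Let $F_t$ be the formula obtained by deleting the indices $t,\dots,N$. It involves only $u_1,\dots,u_t$. Under the hypothesis of (b), either $\|x\|\ge5$ or $y_j\le1/2$ for all $j\ge t$. In both cases $F(x)=F_t(x)$.

*Derivatives.* Let $\|x\|\le5$, and suppose that $k$ indices $j\ge1$ have $y_j>1/2$. Pairing $x$ with the sum of the corresponding $u_j$ gives $k/2\le5\sqrt{k+k^2/300}$, so $k\le150$.

Near $x$, all other indices $j\ge1$ can be deleted. Thus $G$ is locally a combination of boundedly many unit vectors, with coefficients that are fixed smooth functions of at most 150 bounded linear forms of norm one. Its first three derivatives are bounded by an absolute constant, and the same follows for $F$. For $\|x\|\ge5$ we have $F=x/\|x\|$. This proves (a).

*Unit length.* It remains to show that $\|v(x)\|\ge0.01$ under the hypothesis of (b). If $\|x\|\ge4$, then $\|v\|\ge1$. Otherwise $v=x-G$ and $\pi_N=0$. Suppose for a contradiction that $\|x-G\|<0.01$.

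Write $G=\sum_{j=1}^NY_ju_j$, where $\pi_j=0$ for $j>N$ and

$$Y_1=\pi_0+\pi_1+(1-\nu)\pi_2,\qquad Y_j=(1+\nu)\pi_{j-1}+\pi_j+(1-\nu)\pi_{j+1}\quad(j\ge2).$$

The $Y_j$ are nonnegative and sum to at most 3. Hence $|y_j-Y_j|\le0.02$ for all $j\ge1$. Let $S=\{j\ge1:\pi_j>0\}$. By (3), each $j\in S$ has $Y_j>0.67$, and

$$\pi_{j-1}+\pi_j+\pi_{j+1}>0.6,\qquad Y_i-Y_j<0.05\ \text{ for all }1\le i\le N.\tag{4}$$

Two sets of mass greater than $0.6$ must intersect. So any two elements of $S$ differ by at most 2.

*Case 1: $\pi_0=0$.* Let $j=\min S$, so that $j<N$. All the mass lies on $\{j,j+1,j+2\}$. Thus $Y_{j+1}\ge0.9$ and $y^*\ge0.88$. By (3), $\sum_i\pi_iy_i\ge0.87$, and so $\nu=0.1$. Then

$$Y_{j+1}-Y_j=0.1(\pi_j+\pi_{j+1})+0.9\,\pi_{j+2}\ge0.1,$$

contradicting (4).

*Case 2: $\pi_0>0$.* By (3), $y^*<0.71$, and so $\nu=-0.1$. If $S\subseteq\{1,2\}$, then $Y_1\ge1$ and $y_1\ge0.98$, which is impossible. Hence $j=\max S\ge3$, and the first part of (4) gives

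$$Y_{j-1}-Y_j=0.9\,\pi_{j-2}+0.1(\pi_{j-1}+\pi_j)>0.06.$$

This contradicts the second part of (4). ∎

### B.2 Realizing the field as a Newton direction

In the rest of this appendix, constants depend only on $\kappa,\theta,\Lambda$.

**Lemma 2.** *There is a symmetric $3\times3$ matrix $J$, with spectrum in the open interval $(1,\kappa)$ and with $J_{13}=0$, such that $(j_1,j_2,j_3)^\top=J^{-1}(J_{11},0,0)^\top$ satisfies*

$$j_3>0,\qquad \tau:=\sqrt{j_1^2+j_2^2}<j_3\tan\theta.$$

*Proof.* Choose $\kappa'\in(1,\kappa)$ with $\theta_{\kappa'}<\theta$. Let $\lambda_1=\sqrt{\kappa/\kappa'}$, $\lambda_3=\kappa'\lambda_1$ and $\lambda_2=(\lambda_1+\lambda_3)/2$. These numbers lie in $(1,\kappa)$. Put $H=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ and

$$g=\big(\sqrt{\lambda_1},\sqrt{2\lambda_2},\sqrt{\lambda_3}\big),\qquad v=\big(1/\sqrt{\lambda_1},-\sqrt{2/\lambda_2},1/\sqrt{\lambda_3}\big).$$

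Then $\langle v,g\rangle=\langle v,Hg\rangle=0$, and

$$\cos\angle(v,H^{-1}g)=\frac{1/\lambda_1-2/\lambda_2+1/\lambda_3}{1/\lambda_1+2/\lambda_2+1/\lambda_3}=\frac{(\kappa'-1)^2}{\kappa'^2+6\kappa'+1}=\cos\theta_{\kappa'}.$$

Let $J$ represent $H$ in an orthonormal basis whose first vector is $g/\|g\|$ and whose third is $v/\|v\|$. ∎

Fix $\epsilon>0$ so small that $a_0:=j_3-5\epsilon$ satisfies $\tau<a_0\tan\theta$. Put $e(x)=F(x/\epsilon)$. Then

$$\|e(x)\|=1\ \Longrightarrow\ \|x+j_3e(x)\|\ge a_0.\tag{5}$$

For $\|x\|\le5\epsilon$ this is the triangle inequality. For larger $x$, the vector $e(x)$ is a positive multiple of $x$.

We now add variables $h=(h_0,h_1)\in\mathbb R\times\mathbb R^n$.

**Lemma 3.** *There are constants $L,K$ and a smooth function $\varphi(h_0,h_1,x)$ with the following properties.*

*(a) $I\preceq\nabla^2\varphi\preceq\kappa I$, the Hessian is $L$-Lipschitz, and the minimizer is $(-1,0,0)$.*

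*(b) If $\|e(x)\|=1$, the Newton direction at $(0,0,x)$ is $\big(j_1,\ j_2e(x),\ x+j_3e(x)\big)$.*

*(c) The Newton direction of $\varphi$ is globally $K$-Lipschitz.*

*Proof.* Fix a smooth $\psi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For a constant $\eta\in(0,1/2)$ chosen below, let $\psi(h)=\psi_0\big(\eta\ln(\|h\|/\eta)\big)$, with $\psi(0)=1$.

Then $\psi=1$ for $\|h\|\le\eta\exp(-1/\eta)$, and $\psi=0$ for $\|h\|\ge\eta$. Also $\|h\|^k\|D^k\psi(h)\|=O(\eta)$ for $k=1,2,3$. Define

$$B(h,x)=J_{12}\,\psi(h)\,h_0\langle h_1,e(x)\rangle,$$

$$\varphi=\frac{J_{11}}2(h_0+1)^2+\frac{J_{22}}2\|h_1\|^2+J_{23}\langle h_1,x\rangle+\frac{J_{33}}2\|x\|^2+B.$$

(a) For $u\in\mathbb R^n$, let

$$\mathcal H(u)=\begin{pmatrix}J_{11}&J_{12}u^\top&0\\J_{12}u&J_{22}I&J_{23}I\\0&J_{23}I&J_{33}I\end{pmatrix}.$$

If $\|u\|=1$, this matrix acts as $J$ on the span of $(1,0,0)$, $(0,u,0)$ and $(0,0,u)$. On the orthogonal complement it acts as copies of the lower $2\times2$ principal block of $J$. Its spectrum therefore lies in $[\lambda_1,\lambda_3]$. Since $\mathcal H$ is affine in $u$, the same holds whenever $\|u\|\le1$.

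The map $b(h)=\psi(h)h_0h_1$ is supported in $\|h\|\le\eta$. By the product rule,

$$\|b\|=O(\eta^2),\qquad \|Db\|=O(\eta),\qquad \|D^2b-\psi D^2(h_0h_1)\|=O(\eta),$$

and $\|D^3b\|=O(\exp(1/\eta))$. Since $B=J_{12}\langle b(h),e(x)\rangle$, Lemma 1(a) gives

$$\|\nabla^2\varphi-\mathcal H(\psi(h)e(x))\|=O(\eta).$$

The implied constant depends on $\epsilon$ and $\kappa$, but not on $\eta$, $n$ or $N$. Fix $\eta$ so that this error is below $\min(\lambda_1-1,\kappa-\lambda_3)$. The Hessian bounds follow, and $D^3\varphi=D^3B$ is bounded by a constant $L$. Finally, $B$ vanishes near $(-1,0,0)$, where the quadratic part is stationary.

(b) At $h=0$, the gradient is $(J_{11},J_{23}x,J_{33}x)$ and the Hessian is exactly $\mathcal H(e)$, with $e=e(x)$. We have $\mathcal H(e)(0,0,x)=(0,J_{23}x,J_{33}x)$. For unit $e$, Lemma 2 gives $\mathcal H(e)(j_1,j_2e,j_3e)=(J_{11},0,0)$. Add these two identities.

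(c) Let $\Delta=(h_0+1,h_1,x)$. The Newton direction equals

$$\Delta+(\nabla^2\varphi)^{-1}E,\qquad\text{where } E=\nabla B-(\nabla^2B)\Delta\ \text{ and }\ DE=-D^3B[\Delta].$$

On the support of $B$, the $h$-component of $\Delta$ has norm at most 2. Contracting a derivative of $B$ with $(0,0,x)$ differentiates $e$ at least once, and $\|x\|\|D^ke(x)\|$ is bounded for $k=1,2,3$. Hence $E$ and $DE$ are bounded by constants. By (a), $(\nabla^2\varphi)^{-1}$ is bounded and Lipschitz. This proves (c). ∎

### B.3 Hiding the remaining component

Use orthogonal coordinates $w=(x,z)\in\mathbb R^n\times\mathbb R^{d-n}$. Let $U$ be a $(d-n)\times(n+1)$ matrix with orthonormal columns, and set

$$f(x,z)=\varphi(U^\top z,x)+\tfrac12\|z-UU^\top z\|^2.\tag{6}$$

Then $f\in\mathcal F_d(\kappa,L)$, and its minimizer $w^*=(0,U(-1,0))$ has norm one. Let $h=U^\top z$, and let $(p_h,p_x)$ be the Newton direction of $\varphi$ at $(h,x)$. The Newton direction of $f$ is

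$$p(x,z)=\big(p_x,\ Up_h+z-Uh\big).\tag{7}$$

Define

$$a(w)=\big(x+j_3e(x),\ z\big),\qquad q^\circ(w)=\sqrt{\|a(w)\|^2+\tau^2}\ \frac{a(w)}{\|a(w)\|},$$

with $q^\circ=0$ if $a=0$. Neither vector depends on $U$.

**Lemma 4.** *There is a constant $\xi\in(0,0.1]$ such that $q^\circ(w)$ is $(\theta,\Lambda)$-valid whenever $\|e(x)\|=1$ and $\|U^\top z\|\le\xi\|z\|$.*

*Proof.* Put $\bar a=a-(0,Uh)$ and $r=\big(0,U(j_1,j_2e(x))\big)$. Then $r\perp\bar a$ and $\|r\|=\tau$. Since $\|h\|\le\xi\|a\|$, Lemma 3 and (7) give

$$\|a-\bar a\|\le\xi\|a\|,\qquad \|p-(\bar a+r)\|\le K\xi\|a\|.$$

By (5), $\|\bar a\|\ge(1-\xi)\|a\|\ge(1-\xi)a_0$. Therefore, uniformly in $w$,

$$\angle(a,p)\le\arctan\frac{\tau}{(1-\xi)a_0}+O(\xi),\qquad \|p\|=(1+O(\xi))\sqrt{\|a\|^2+\tau^2}.$$

Because $\tau<a_0\tan\theta$ and $\Lambda>1$, a small enough constant $\xi$ works. ∎

**Proof of Theorem 2.** Let $n=\lfloor\xi^2d/10\rfloor$ and $N=\lceil\exp(c_1d)\rceil$, for a small constant $c_1>0$. Choose the orthogonal coordinates so that the subspace $\{z=0\}$ contains no nonzero rational vector; almost every choice has this property. Draw $u_1,\dots,u_N$ and $U$ independently and uniformly.

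Consider a *simulated run* with queries $w_t=(x_t,z_t)$, $t=1,\dots,N$. The $t$-th answer is given by the formula for $q^\circ(w_t)$, with $F_t$ in place of $F$. In this run, $w_t$ is a function of the coins and $u_1,\dots,u_{t-1}$. It is therefore independent of $U,u_t,\dots,u_N$.

Consider three events in the simulated run:

1. $|\langle u_i,u_j\rangle|\le1/300$ for all $i\ne j$.
2. $\langle u_j,x_t\rangle\le\|x_t\|/10$ for all $t\le j\le N$.
3. $\|U^\top z_t\|\le\xi\|z_t\|$ for all $t\le N$.

We use two standard consequences of concentration on the sphere. For fixed $x$ and a uniform unit vector $u\in\mathbb R^n$,

$$\Pr[\langle u,x\rangle>r\|x\|]\le\exp(-nr^2/2).$$

For fixed $z$ and a uniform $U$ with at most $\xi^2(d-n)/4$ columns,

$$\Pr[\|U^\top z\|>\xi\|z\|]\le2\exp(-c_0\xi^2(d-n)),\tag{8}$$

where $c_0>0$ is absolute. Take a union bound over $O(N^2)$ conditions. If $c_1$ is small and $d$ is large, all three events hold with probability at least $1-\exp(-c_2d)$, for a constant $c_2>0$.

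On event 1, define $f$ by (6). Let the oracle return $q^\circ(w)$ if this vector is valid, and $p(w)$ otherwise. On all three events, Lemmas 1(b) and 4 show by induction on $t$ that the real run coincides with the simulated run. Event 3 gives $|\langle w_t,w^*\rangle|\le\xi\|w_t\|$, so

$$\|\Delta_t\|^2\ge\|w_t\|^2-2\xi\|w_t\|+1\ge1-\xi^2\ge0.99 .$$

For injectivity, let $w\ne w'$ be rational. Then $z\ne z'$. By (7), $p(w)=p(w')$ would force $z-z'$ into the range of $U$, which has probability zero. There are only countably many such pairs.

Finally, condition on event 1 and on injectivity, and average. Some fixed choice of $u_1,\dots,u_N,U$ has failure probability at most $2\exp(-c_2d)$ over the coins. Take $c=\min(c_1,c_2)/2$. ∎

## Appendix C: Analysis of Section 5

Write $\delta=\sqrt{1-\rho}$ and $\chi=\alpha/(1-\alpha-\beta)$. Both lie in $[0,1)$.

**Lemma 5.**

*(a) If $\Theta<\pi/2$, then $\hat p$ is always $(\Theta,\Lambda_0)$-valid, where $\Lambda_0=2/((1-\delta)(1-\chi))$.*

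*(b) Let $0<\theta<\min(\Theta,\pi/2)$. There are constants $\Lambda>1$ and $c'>0$ with the following property. For every $p$ and every $(\theta,\Lambda)$-valid $q$, there are an honest message $y$ with $\|y-p\|\le\delta\|p\|$ and Byzantine messages that produce $\hat p=c'q$.*

*Proof.* (a) Let $y=\mathcal Q(p)$. No retained message is longer than $y$. Otherwise it and all $\beta m$ dropped messages would be Byzantine, contradicting $\alpha\le\beta$. At least $(1-\alpha-\beta)m$ retained messages equal $y$. Averaging the other $\alpha m$ retained messages into a vector $b$ gives

$$\hat p=\frac{y+\chi b}{1+\chi},\qquad\|b\|\le\|y\|.\tag{9}$$

Thus $\angle(p,y)\le\arcsin\delta$ and $\angle(y,\hat p)\le\arcsin\chi$. The length bounds follow from the triangle inequality.

(b) We may assume $p\ne0$. Every $b$ with $\|b\|<\|y\|$ is attained in (9) when all Byzantine workers send $b$. We use the following consequence of the law of cosines, for $0\le\vartheta<\pi/2$:

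$$\angle(u,v)\le\vartheta\ \text{ and }\ \|u\|=\cos\vartheta\,\|v\|\quad\Longrightarrow\quad\|u-v\|\le\sin\vartheta\,\|v\|.\tag{10}$$

If $\alpha=0$, take $y=\cos\theta\cdot q$. By (10), $\|y-p\|\le(\sin\theta+\Lambda-1)\|p\|$. This is at most $\delta\|p\|$ for $\Lambda$ close to one.

If $\alpha>0$, put $\theta_1=(\theta/\Theta)\arcsin\delta$ and $\theta_2=(\theta/\Theta)\arcsin\chi$. On the arc between the directions of $p$ and $q$, choose a unit vector $u$ with $\angle(p,u)\le\theta_1$ and $\angle(u,q)\le\theta_2$. Let

$$y=\cos\theta_1\|p\|\,u,\qquad q'=\cos\theta_1\cos\theta_2\cdot q.$$

By (10), $\|y-p\|\le\delta\|p\|$ and $\|q'-y\|\le(\sin\theta_2+\Lambda-1)\|y\|$. The latter is below $\chi\|y\|$ for $\Lambda$ close to one. Taking $b=(q'-y)/\chi$ gives $\hat p=q'/(1+\chi)$. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 5(a) and Theorem 1.

For (b), choose $\theta$ with $\theta_\kappa<\theta<\min(\Theta,\pi/2)$, and take $\Lambda$ and $c'$ from Lemma 5(b). Apply Theorem 2 to the algorithm that passes $c'q$ to the given update rule whenever the oracle answers $q$. For each rational $w$, Lemma 5(b) supplies an honest message $y(w)$ and an attack that reproduce this input.

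Since $p$ is injective on $\mathbb Q^d$, we may define $\mathcal Q(p(w))=y(w)$ for $w\in\mathbb Q^d$, and let $\mathcal Q$ be the identity elsewhere. This is a single deterministic $\rho$-approximate compressor. ∎

**Proof of Theorem 4.** Choose $\theta\in(\theta_\kappa,\pi/2)$ with $\rho':=\cos^2\theta>\rho$. Use (6) in the standard coordinates. Let the columns of $U$ be normalized indicators of $n+1$ disjoint blocks, each of size $\lceil n/(\rho'-\rho)\rceil$. This is possible with $n$ of order $\sqrt d$.

Consider a query $(x,0)$ with $\|e(x)\|=1$. By Lemma 3(b), (5) and (7), we have $\|p_x\|^2\ge\rho'\|p\|^2$. Put $r=(\rho'-\rho)\|p\|^2/n$. Every $z$-coordinate of $p$ has square at most $r$. The $x$-coordinates with square greater than $r$ carry at least $\rho'\|p\|^2-nr=\rho\|p\|^2$. Hence $\mathcal T_\rho(p)$ vanishes on all $z$-coordinates. It is also a function of $x$ and $e(x)$ alone.

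Repeat the simulation in the proof of Theorem 2, with $N=\lceil\exp(c_1n)\rceil$ and only events 1 and 2. On these events, induction shows that the real and simulated runs coincide and that a zero-respecting rule has $z_t=0$ for all $t\le N$. Then $w_t\perp w^*$, so $\|\Delta_t\|\ge1$. The same averaging argument fixes $f$. ∎

## Appendix D: Analysis of Section 6

A Pure-Circuit instance has $n$ nodes, each the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following conditions.

- A NOT gate whose input is in $\{0,1\}$ outputs the opposite bit.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when every node has in-degree and out-degree at most two [19, Corollary 2.3]. We may assume that $n$ is large.

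Let $\sigma(y)=\min\{1,\max\{0,\frac12+10y\}\}$, applied coordinatewise to vectors. To each node $i$ assign an affine form $(Ax+b)_i$ in the inputs of its gate:

- $\frac12-x_u$ for a NOT gate;
- $\frac12-x_u-x_{u'}$ for a NOR gate;
- $x_u-\frac14$ and $x_u-\frac34$ for the two outputs of a PURIFY gate.

Each row and column of $A$ has absolute sum at most 2, so $\|A\|\le2$. With $\epsilon=1/300$, put

$$v(x)=x-(I+\epsilon A)^{-1}\sigma(Ax+b).$$

**Lemma 6.** *From a rational $x$ with $\|v(x)\|\le0.01$, one can compute a solution of the circuit in polynomial time.*

*Proof.* Let $x'=\sigma(Ax+b)\in[0,1]^n$. Then $\|x-x'\|_\infty\le0.01+2\epsilon/(1-2\epsilon)\le0.02$. Assign $x'_i$ to node $i$ if $x'_i\in\{0,1\}$, and $\bot$ otherwise.

Whenever the assigned inputs of a gate force an output bit, the corresponding affine form has the right sign and absolute value at least $0.23$. So $x'$ takes that bit. For a PURIFY gate, $x_u\ge1/2$ makes the first output $1$, and $x_u\le1/2$ makes the second output $0$. ∎

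**Lemma 7.** *For every $K\ge1$ there is a function $\varphi(h,x)$ on $\mathbb R^n\times\mathbb R^n$ that is a sum of convex functions of $2n$ independent linear forms and has the following properties, with an absolute constant $C$.*

*(a) $C^{-1}I\preceq\nabla^2\varphi\preceq CK^2I$, and the Hessian is $CK^3$-Lipschitz.*

*(b) The minimizer is $h=-(2/K)\mathbf 1$, $x=0$.*

*(c) The Newton direction satisfies $\|p_x-v(x)\|\le CK\|h\|$ and $\|p_h-h\|\le4\sqrt n/K$.*

*Proof.* Let $r_i(y)=y+2-\sigma(y/\epsilon+b_i)$. This function equals $y+2$ for $y\le-\epsilon$ and $y+1$ for $y\ge\epsilon$. It is at least $1-\epsilon$ in between. Define $\ell_i$ by

$$\ell_i'(y)=y+2\quad(y\le-\epsilon),\qquad \ell_i'(y)=(2-\epsilon)\exp\int_{-\epsilon}^y\frac{du}{r_i(u)}\quad(y\ge-\epsilon).$$

Then $\ell_i'=r_i\ell_i''$. The function $\ell_i''$ is continuous and equals $1$ for $y\le-\epsilon$. For almost every $y>-\epsilon$,

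$$(\ln\ell_i'')'(y)=\frac{\sigma'(y/\epsilon+b_i)}{\epsilon\, r_i(y)}.$$

It follows that $1\le\ell_i''\le3$ and that $\ell_i''$ has an absolute Lipschitz constant. Set

$$\varphi(h,x)=\tfrac12\|x-Kh-2\cdot\mathbf 1\|^2+\sum_{i=1}^n\ell_i\big(Kh_i+\epsilon(Ax)_i\big).$$

The linear map $(h,x)\mapsto(x-Kh,\ Kh+\epsilon Ax)$ has norm $O(K)$, and its inverse has norm $O(1)$. This gives (a). At the point in (b), every term is stationary.

In the new coordinates $\varphi$ is separable. By affine invariance of the Newton direction,

$$p_x-Kp_h=x-Kh-2\cdot\mathbf 1,$$

$$Kp_h+\epsilon Ap_x=Kh+\epsilon Ax+2\cdot\mathbf 1-\sigma(Ax+b+Kh/\epsilon).$$

Adding these equations gives $p_x=x-(I+\epsilon A)^{-1}\sigma(Ax+b+Kh/\epsilon)$. The first equation gives $K(p_h-h)=p_x-x+2\cdot\mathbf 1$. Both bounds in (c) follow. ∎

**Proof of Theorem 5.** Let $d=n^3$, $K=C_1\sqrt n$ and $\xi=1/(C_1K)$, where $C_1$ is a large constant depending on $\theta$ and $\Lambda$. For a $(d-n)\times n$ matrix $U$ with orthonormal columns, define $f_U$ by (6), using the function of Lemma 7. Multiply it by an absolute constant so that $\nabla^2f_U\succeq I$.

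For large $n$, the function $f_U$ belongs to $\mathcal F_d(d,d)$ and has the form (1). Its minimizer is nonzero and lies in $\{0\}\times\operatorname{range}U$.

Let $a(x,z)=(v(x),z)$. If $\|v(x)\|>0.01$ and $\|U^\top z\|\le\xi\|z\|$, then (7) and Lemma 7(c) give

$$\|p-a\|\le\frac{4\sqrt n}K+CK\xi\|z\|\le\frac{400+C}{C_1}\|a\|.$$

So $a$ is a valid answer when $C_1$ is large enough.

The reduction runs the assumed algorithm for its polynomial time bound and answers each query with $a(x,z)$. If some query has $\|v(x)\|\le0.01$, it stops and applies Lemma 6. This takes polynomial time and does not involve $U$.

Suppose that, with probability greater than $1/2$, no such query occurs. Draw $U$ uniformly and independently of the run. Since $\xi^2(d-n)$ has order $n^2$, (8) shows that all queries satisfy $\|U^\top z\|\le\xi\|z\|$ with probability $1-o(1)$. Hence, for some fixed $U$, both events hold with probability greater than $1/3$.

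For this $U$, let the oracle return $a$ when it is valid and $p$ otherwise. On both events the real run coincides with the reduction's run, and its output satisfies

$$\|w-w^*\|\ge\sqrt{1-\xi^2}\,\|w^*\|>\|w^*\|/2.$$

This contradicts the assumed success probability. The reduction therefore solves Pure-Circuit with probability at least $1/2$. ∎
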